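# Size-Independent and Minimax-Optimal Generalization for Deep Operator Nets Trained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep operator nets (DeepONets) learn solution operators of PDEs from examples. They are usually overparameterized and trained by gradient descent, whereas the known optimal rates for neural operator learning concern global minimizers over networks of carefully chosen size. We prove that gradient descent attains the optimal rates. The target may be any analytic operator, such as the solution operator of the viscous Burgers or two-dimensional Navier–Stokes equations. The inputs may follow any distribution on a bounded subset of $C^s(\mathbb T^d)$, for any $s>0$. From $m$ noisy samples, a randomly initialized tanh DeepONet of any fixed depth, and of any width above a polynomial in $m$, reaches mean squared error $O(m^{-2s/(2s+d)+\delta})$ in polynomially many steps, for every $\delta>0$. With exact labels its error is at most $m^{-s/d+\delta}$ with high probability. Both exponents are optimal, and no constant depends on the width or the number of sensors. The main step is a theorem of Wiener–Lévy type for the kernel of a random network: analyticity in an arbitrarily thin neighbourhood of the inputs implies the kind of source condition that earlier analyses of gradient descent assume.

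## 1 Introduction

Operator learning fits one model to examples of the map from the data of a PDE to its solution. The DeepONet (Lu et al., 2021) does this with two networks. A branch net reads samples of the input function $f$, a trunk net reads a query point $y$, and the inner product of their outputs predicts the solution $\mathcal G(f,y)$.

Gopalani et al. (2024) asked why such models generalize when they are heavily overparameterized. For absolute value activations they bounded the generalization gap by $\mathcal C/\sqrt m$, where $m$ is the sample size and $\mathcal C$ is a combination of weight norms with no explicit dependence on the width.

**Motivations for an End-to-End Analysis.** A bound of this form leaves three questions open. Can the solution operator of a nonlinear PDE be approximated at small capacity? Does gradient descent find such an approximation? Is the resulting test error competitive with that of the best possible method? We answer all three affirmatively, with capacity measured by the kernel norm associated with the initialization.

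### 1.1 Overview of the Training Procedure & the Main Results

We train every weight of a fully connected DeepONet by gradient descent on the squared loss. The last branch layer starts at zero, the other weights start as independent Gaussians, and the inputs are normalized. Early stopping is the only regularization.

**Theorem (Informal Statement of Theorem 4.1).** *Let $\mathcal G$ be analytic and let the inputs be bounded in $C^s(\mathbb T^d)$. For every $\delta>0$, the kernel space of a random DeepONet contains a uniform $\epsilon$-approximation of $\mathcal G$ of norm $O(\epsilon^{-d/(2s)-\delta})$. For tanh and $s>d/2$, the effective dimension of this kernel at level $\lambda$ is $O(\lambda^{-d/(2s+d)-\delta})$ under every input distribution.*

**Theorem (Informal Statement of Theorem 4.3).** *For every $s>0$, every input distribution and every width above a polynomial in $m$, polynomially many gradient steps produce a tanh DeepONet with*

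- *mean squared test error $O(m^{-2s/(2s+d)+\delta})$, if the labels are noisy;*
- *test error at most $m^{-s/d+\delta}$ with probability tending to one, if the labels are exact.*

No learning method has better exponents (Proposition 4.4). The first exponent is the classical one for estimating a single $C^s$ function of $d$ variables (Stone, 1982), although here the unknown is a nonlinear operator on such functions.

**Choosing the Stopping Time.** If $s>d/2$, the net can read plain sensor values, and exactly $m$ steps give the noisy rate. The learner needs no knowledge of $s$, the distribution or the PDE. If $s\le d/2$, we first pass the sensor values through a fixed smoothing filter.

**Explaining Overparameterization.** Beyond a threshold, adding neurons or sensors leaves the guarantee unchanged. The stopping time controls the statistical complexity.

## 2 Related Works

Lanthaler et al. (2022) proved generalization bounds for DeepONets that grow with the parameter count. Gopalani et al. (2024) removed this dependence, in the spirit of Golowich et al. (2018). Some strong assumption on the target is needed for fast learning, since finitely differentiable operators admit no algebraic rates (Kovachki et al., 2024). Holomorphy is the standard choice. Li and Zhang (2026), answering Cohen and DeVore (2016), showed that holomorphic maps essentially preserve the decay of Kolmogorov widths. The dyadic multilinear expansion in our Lemma 6.2 is the device behind their result.

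The reduction of wide networks to kernel methods goes back to Daniely et al. (2016), Daniely (2017) and Jacot et al. (2018). In this regime Nguyen and Mücke (2024) obtain optimal rates for two-layer neural operators, and Zhou et al. (2026) for deep networks. Both assume a source condition on the target and a bound on the effective dimension. Theorem 4.1 proves conditions of both kinds for actual PDE operators.

Arora et al. (2019) treat targets given by power series with suitably summable coefficients, which forces convergence on a whole complex ball. Our targets may have an arbitrarily small radius of analyticity. Kernel-based learning of analytic operators is also studied by Alberti et al. (2026). We do not attempt a comparison of rates with that work. In our problem the kernel is dictated by the network.

### 2.1 Comparison to Known Rates for Holomorphic Operators

Consider scalar outputs and inputs in a Hilbert space whose $j$th coefficient is $O(j^{-\alpha-1/2})$. The table gives root mean squared errors, ignoring factors $m^\delta$.

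| Work | Input law | Range | Labels | Rate | Predictor |
|---|---|---|---|---|---|
| Adcock et al. (2024) | near-uniform product | $\alpha>1/2$ | exact | $m^{-\alpha}$ | minimizer with handcrafted hidden layers |
| Reinhardt et al. (2024) | uniform product | $\alpha>1/2$ | noisy | $m^{-\alpha/(2\alpha+1)}$ | global minimizer of tuned size |
| Theorem 4.3(c) | uniform product | $\alpha>0$ | exact | $m^{-\alpha}$ | gradient descent |
| Theorem 4.3(a) | arbitrary | $\alpha>0$ | noisy | $m^{-\alpha/(2\alpha+1)}$ | gradient descent |

For arbitrary laws, the bound of Reinhardt et al. has $\alpha-1/2$ in place of $\alpha$. Like them, we assume holomorphy on a neighbourhood of the input set. Adcock et al. (2024) and Hoang et al. (2026) work with larger classes defined through polyellipses, for which they also prove lower bounds. We do not claim optimal rates for those classes.

Brugiapaglia et al. (2026, §4) ask whether empirical risk minimization with fully trainable networks can beat the Monte Carlo rate $m^{-1/2}$ on noiseless data. Theorem 4.3(c) shows that early-stopped gradient descent on the empirical risk does so.

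**Notation.** We write $|\cdot|$ for Euclidean and $\ell^2$ norms, and $I_l=\{2^l,\dots,2^{l+1}-1\}$ for $l\ge0$. Positive constants $C,c$ may depend on the parameters $\sigma,n,A,\alpha,\rho,r,U$ introduced below, and on the exponents fixed in a statement. They do not depend on $m,T,w,d_1,q,\eta,\tau,\mu$ or $\mathcal G$.

## 3 The Mathematical Setup

**Assumption 1 (Inputs).** Let $X$ be a complex Banach space embedded in a Hilbert space $H$, with $\|\cdot\|_H\le A\|\cdot\|_X$. Let $(\psi_j)_{j\ge1}\subset X$ be orthonormal in $H$. The input set $\mathcal F\subset X$ is compact. Each $f\in\mathcal F$ has real coefficients $c_j(f)=\langle f,\psi_j\rangle_H$ and equals $\sum_l f_l$, where $f_l=\sum_{j\in I_l}c_j(f)\psi_j$. For some $\alpha>0$ and all scalars $t_j$,
$$\|f_l\|_X\le A2^{-\alpha l},\qquad \Big\|\sum_{j\in I_l}t_j\psi_j\Big\|_X\le A2^{l/2}\max_j|t_j|. \tag{1}$$

There are two main examples.

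- **Hölder inputs.** Take $X=C(\mathbb T^d)$, $H=L^2$ and periodized Meyer wavelets ordered by scale. At scale $J$, the coefficients of a $C^s$ function are $O(2^{-J(s+d/2)})$, and the absolute values of the wavelets sum to $O(2^{Jd/2})$ (Meyer, 1992). So real balls of $C^s$ satisfy (1) with $\alpha=s/d$. For integer $s$ we use the Zygmund space.
- **Sets of small width.** Let $\mathcal F$ be compact in a real Hilbert space and lie within $O(2^{-\alpha l})$ of a subspace $E_l$ of dimension $2^l$, for each $l$. Take $X=H$ to be the complexification. Choose the $\psi_j$ so that the span of the first $2^{l+1}-1$ contains $E_0+\dots+E_l$. This covers the inputs of Section 2.1.

Let $U\subset\mathbb R^{d_2}$ be a compact set of query points and put $\mathcal Z=\mathcal F\times U$.

**Assumption 2 (Target).** For some $r>0$, the map $\mathcal G:\mathcal Z\to\mathbb R^q$ extends holomorphically to the $r$-neighbourhood of $\mathcal Z$ in $X\times\mathbb C^{d_2}$, and $|\mathcal G|\le1$ there.

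**Definition 1 (Data).** The pairs $(z_i,Y_i)$, $i\le m$, are i.i.d., and $z_i$ has an arbitrary law $\mu$ on $\mathcal Z$. For some $\eta\in[0,1]$,
$$\mathbb E[Y_i\mid z_i]=\mathcal G(z_i),\qquad \mathbb E\big[|Y_i-\mathcal G(z_i)|^2\mid z_i\big]\le\eta^2.$$
We call $\mu$ a *box law* if the $c_j(f)$ and the coordinates of $y$ are independent, and each is uniform on an interval or constant.

**Definition 2 (Encoding).** Fix a smoothing exponent $\rho\ge0$. Put $\gamma=\alpha+\rho$, $u(f)=(j^{-\rho}c_j(f))_{j\ge1}$, and
$$x(f)=\frac{(1,u(f))}{\sqrt{1+|u(f)|^2}},\qquad x'(y)=\frac{(1,y)}{\sqrt{1+|y|^2}},$$
with coordinates numbered from zero. A *sensor map of accuracy $\varepsilon$* is a measurable map $x_B$ from $\mathcal F$ to the unit sphere of $\mathbb R^{d_1}$ such that
$$|\langle x_B(f),x_B(\tilde f)\rangle-\langle x(f),x(\tilde f)\rangle|\le\varepsilon\qquad(f,\tilde f\in\mathcal F).$$

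For $\rho=0$ this condition involves only inner products in $H$, so the basis need not be known. For Hölder inputs one can then normalize the vector $(1,d_1^{-1/2}f(s_1),\dots,d_1^{-1/2}f(s_{d_1}))$ of values on a regular grid. For $\rho>0$ one first computes finitely many coordinates of $u(f)$ by quadrature. In both cases a number of sensors polynomial in $1/\varepsilon$ suffices.

**Definition 3 (The DeepONet and Its Training).** Let $\sigma$ be tanh, ReLU or the absolute value. Fix a depth $n\ge2$ and a width $w$. Starting from $h_0=x_B(f)$ and $h_0'=x'(y)$, put
$$h_l=w^{-1/2}\sigma(B_lh_{l-1}),\qquad h_l'=w^{-1/2}\sigma(B_l'h_{l-1}')\qquad(1\le l<n),$$
$$\mathrm{DON}(f,y)_a=\big\langle B_n^a h_{n-1},\,w^{-1/2}B_n'h_{n-1}'\big\rangle\qquad(1\le a\le q).$$
Every matrix has $w$ rows. Initially $B_n^a=0$, and all other entries are independent standard Gaussians. Let $\mathrm{DON}_T$ be the network after $T$ steps of gradient descent on all the matrices, with step size one and loss $\frac1{2m}\sum_i|\mathrm{DON}(z_i)-Y_i|^2$. At a kink of $\sigma$ we take its derivative to be zero.

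**Definition 4 (The Kernel).** Let $\kappa_0(t)=t$. Let $\kappa_l(t)=\mathbb E\,\sigma(g)\sigma(\tilde g)$, where $g,\tilde g$ are centred jointly Gaussian with variances $\kappa_{l-1}(1)$ and covariance $\kappa_{l-1}(t)$. Put
$$k(z,\tilde z)=\kappa_{n-1}(\langle x,\tilde x\rangle)\,\kappa_{n-1}(\langle x',\tilde x'\rangle).$$
Let $\mathcal H$ be its reproducing kernel Hilbert space and $k_z=k(z,\cdot)$. For $g\in\mathcal H^q$ write $\|g\|_{\mathcal H}^2=\sum_a\|g_a\|_{\mathcal H}^2$. The *effective dimension* is
$$D(\lambda)=\sup_\pi\ \log\det\Big(I+\lambda^{-1}\int k_z\otimes k_z\,d\pi(z)\Big),$$
where $\pi$ ranges over all probability measures on $\mathcal Z$.

## 4 Results

Assumptions 1 and 2 are in force throughout.

### 4.1 First Main Result: The Capacity Needed by an Analytic Operator

**Theorem 4.1.**

(i) *Let $0<\theta<2\alpha/(2\gamma+1)$. For every $\lambda>0$ there is $g\in\mathcal H^q$ with*
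$$\sup_{\mathcal Z}|g-\mathcal G|^2+\lambda\|g\|_{\mathcal H}^2\le C\lambda^\theta.$$

(ii) *The bound $D(\lambda)\le C\lambda^{-p}$ always holds with $p=1$. If $\sigma=\tanh$ and $\gamma>1/2$, it holds for every $p\in(1/(2\gamma+1),1]$.*

### 4.2 Second Main Result: Size-Independent Test Error of Gradient Descent

Call the network *large enough for $T$ steps* if $w\ge mT^5$ and its sensor map has accuracy $T^{-5/2}$. Below, $z\sim\mu$ is a fresh test point. Probabilities are over the data, the initialization and $z$.

**Theorem 4.2.** *Let $\theta,p$ be as in Theorem 4.1. Let $m\ge2$ and $T\ge\sqrt m$, and let the network be large enough for $T$ steps. Then for every $\tau>0$,*
$$\mathbb E\min\big\{|\mathrm{DON}_T(z)-\mathcal G(z)|^2,\tau^2\big\}\le C\Big(T^{-\theta}+(\eta^2+\tau^2\log m)\frac{T^p}{m}\Big).$$

To cover all noise levels at once, define
$$N=\min\big\{m,\ (m/\eta^2)^{1/(2\alpha+1)}\big\},$$
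with $N=m$ when $\eta=0$.

**Theorem 4.3 (Optimal Rates).** *Let $\sigma=\tanh$ and choose $\rho$ so that $\gamma>1/2$. Let $0<\delta<\alpha$, and in each case let the network be large enough for $T$ steps.*

(a) *Take $T=\lceil m^{(2\gamma+1)/(2\alpha+1)}\rceil$ and project the trained network's outputs onto the unit ball. For every $\mu$,*
$$\mathbb E\|\mathrm{DON}_T-\mathcal G\|_{L^2(\mu)}^2\le Cm^{-2\alpha/(2\alpha+1)+\delta}.$$

(b) *Take $T=\lceil N^{(2\gamma+1)(1-\delta/(4\alpha))}\rceil$. For every $\mu$,*
$$\mathbb P\big(|\mathrm{DON}_T(z)-\mathcal G(z)|>N^{-\alpha+\delta}\big)\le Cm^{-c}.$$

(c) *With $T$ as in (b), for every box law $\mu$,*
$$\mathbb P\big(\|\mathrm{DON}_T-\mathcal G\|_{L^2(\mu)}>N^{-\alpha+\delta}\big)\le Cm^{-c}.$$

One may take $\rho=0$ when $\alpha>1/2$, and $\rho=1/2$ for every $\alpha$. Some condition on $\mu$ is needed in (c). An input of mass $1/m$ is absent from the sample with constant probability, so no method beats $m^{-1/2}$ in $L^2$ for all laws.

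For ReLU and the absolute value, Theorem 4.2 still gives an algebraic rate. With $\rho=0$, $p=1$, $T=\lceil m^{1/(1+\theta)}\rceil$ and projected outputs, the mean squared error is $O(m^{-2\alpha/(4\alpha+1)+\delta})$.

Lower bounds with the exponents of Theorem 4.3 are known for the larger classes of Section 2.1. For completeness we verify them for the class used here.

**Proposition 4.4.** *Suppose that for some $c_*>0$, the set $\mathcal F$ contains every $f=c_*\sum_j\xi_jj^{-\alpha-1/2}\psi_j$ with $\xi_j\in[-1,1]$, as Hölder balls do. Draw the $\xi_j$ independently and uniformly, fix $y$, take $q=1$, and let the noise be $\mathcal N(0,\eta^2)$. For each $\delta>0$ and all large $m$, every estimator $\widehat{\mathcal G}$ satisfies*
$$\mathbb P\big(|\widehat{\mathcal G}(z)-\mathcal G(z)|\ge N^{-\alpha-\delta}\big)\ge\tfrac12$$
*for some $\mathcal G$ obeying Assumption 2. Consequently its $L^2$ error is at least $\frac12N^{-\alpha-\delta}$ with probability at least $\frac13$.*

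### 4.3 Application to the Burgers, Navier–Stokes and Darcy Equations

**Proposition 4.5.** *For Hölder inputs with any $s>0$, the following maps satisfy Assumption 2 after division by a constant.*

1. *The value $u(t_*,y)$ of the solution with initial datum $f$ of the periodic heat equation, the viscous Burgers equation on $\mathbb T$, or the Navier–Stokes vorticity equation on $\mathbb T^2$. The viscosity and $t_*$ are arbitrary positive numbers.*
2. *The first $q$ coefficients, in any real orthonormal basis of $H^1(\mathbb T^d)$, of the mean-zero solution of $-\nabla\cdot(e^f\nabla u)=F$. Here $F\in H^{-1}$ is fixed, real and of mean zero, $U$ is a single point, and the constants do not depend on $q$.*

Propositions 4.4 and 4.5 are proved in Appendices G and H.

## 5 Discussion

The analysis takes place in the kernel regime: all weights are trained, but the hidden features move little. So feature learning cannot improve the minimax exponents for this class, although it may reduce the width or running time. We have not optimized the width threshold. The constants may be large, and they depend on the depth and on the PDE.

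The inputs must be bounded, so Gaussian random fields are covered only after conditioning on a Hölder ball. The trunk handles outputs that are analytic in $y$. Rougher outputs are treated through their coefficients, as for Darcy flow. Removing these restrictions, and deciding whether early stopping is needed for exact labels, are not addressed here.

## 6 Methods

**Outline of the Proof Techniques.** We interpolate between the supremum norm and a kernel-type norm, obtaining a Banach algebra $\mathcal A$. Theorem 4.1(i) follows once $\mathcal G$ is shown to lie in $\mathcal A$. The high modes of the input are small, so a Taylor expansion handles them (Lemma 6.2). The low modes can be far larger than the radius of analyticity. For them we use the identity $|x|^2=1$ to show that $e^{\mathrm itx_i}$ grows subexponentially in $\mathcal A$ (Lemma 6.3). This permits a Fourier expansion with a cutoff, as in the classical theory of non-quasianalytic algebras (Domar, 1956). We then compare the network with kernel gradient descent, and the training error with the test error.

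**Lemma 6.1.** *Write $\kappa_{n-1}(t)=\sum_ja_jt^j$. Then $a_j\ge0$ and $\sum_ja_j\le1$. Put $\iota=1$ for tanh and $\iota=0$ otherwise. There is $b>0$ such that $a_j\ge ce^{-2b\sqrt j}$ whenever $j\equiv\iota\pmod2$. For tanh, also $a_j\le Ce^{-c\sqrt j}$ for all $j$.*

The proof is in Appendix A. In particular $k(z,z)\le1$.

Identify $z\in\mathcal Z$ with $(x,x')$. On $\mathcal Z$ we have $x_0,x_0'\ge c_0$ for a constant $c_0\in(0,1]$. Let $\mathcal Z^\pm$ be the union of the four copies $\{(\pm x,\pm x')\}$ of $\mathcal Z$.

**Definition 5 (Two Algebra Norms).** A *form* on $\mathcal Z^\pm$ is a function $P(x^{\otimes j}\otimes x'^{\otimes j'})$, where $P$ is a Hilbert–Schmidt operator into $\mathbb C$ or $\mathbb C^q$. Its *cost* is $e^{b\sqrt j+b\sqrt{j'}}\|P\|_{\rm HS}$. Let $\|g\|_{\mathcal W}$ be the infimum of the total cost over all representations of $g$ as a countable sum of forms. With $\theta$ as in Theorem 4.1, put
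$$\|F\|_{\mathcal A}=\inf\Big\{\sum_i\|g_i\|_\infty^{1-\theta}\|g_i\|_{\mathcal W}^{\theta}\ :\ F=\sum_ig_i\text{ on }\mathcal Z^\pm\Big\}.$$

Since $|x|=|x'|=1$, we have $\|\cdot\|_\infty\le\|\cdot\|_{\mathcal A}\le\|\cdot\|_{\mathcal W}$. Both norms are countably subadditive. They are submultiplicative when one factor is scalar, because Hilbert–Schmidt norms multiply under tensor products and the square root is subadditive. Hence $\|e^F\|_{\mathcal A}\le e^{\|F\|_{\mathcal A}}$ for scalar $F$.

Define the linear maps $v_l(x)=\sum_{j\in I_l}j^\rho x_j\psi_j$. On $\mathcal Z^\pm$ they satisfy $v_l(x)=x_0f_l$.

**Lemma 6.2 (High Modes).** *For each $r'>0$ and all sufficiently large $L$, every $\mathbb C^q$-valued holomorphic $\Phi$ on $\{\|v\|_X<r'\}$ with $|\Phi|\le1$ satisfies $\|\Phi(\sum_{l\ge L}v_l(x))\|_{\mathcal A}\le2$.*

**Lemma 6.3 (Low Modes).** *There is $\omega\in(0,1)$ such that, for each fixed $i$ and all real $t$,*
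$$\|e^{\mathrm itx_i}\|_{\mathcal A}\le C_i\exp(C|t|^\omega).$$
*The same holds for the coordinates of $x'$.*

Both lemmas are proved in Appendix B.

**Proof of Theorem 4.1.** Part (ii) is proved in Appendix C. For (i), put $r'=c_0r/8$. Fix $L$ so large that Lemma 6.2 applies and $\sum_{l\ge L}A2^{-\alpha l}<r'$. Let $\zeta=(x_0,\dots,x_{2^L-1},x_0',\dots,x_{d_2}')$ and define
$$\Psi(\zeta,v)=\mathcal G\left(\frac{v+\sum_{1\le j<2^L}j^\rho x_j\psi_j}{x_0},\ \frac{(x_1',\dots,x_{d_2}')}{x_0'}\right).$$
For some $r''\in(0,c_0/2]$, this function is holomorphic and bounded by one when the complex vector $\zeta$ is within $r''$ of $\zeta(\mathcal Z)$ and $\|v\|_X<r'$. Indeed, dropping the high modes moves the argument of $\mathcal G$ by less than $r/8$. Adding $v/x_0$ moves it by less than $r/4$, and perturbing $\zeta$ moves it by $O(r'')$.

Fix $s_0\in(1,1/\omega)$. Mollifying an indicator with a Gevrey bump gives a cutoff $\chi$ that equals one on $\zeta(\mathcal Z)$ and is supported within $r''/2$ of it, with derivatives of order $j$ bounded by $C^{j+1}(j!)^{s_0}$. By Cauchy's estimates and Leibniz's rule, $\chi\Psi(\cdot,v)$ satisfies bounds of the same form, uniformly in $v$. Its support lies inside the cube with sides $(-\pi,\pi)$. Repeated integration by parts therefore gives a Fourier series over integer vectors $\xi$,
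$$\chi(\zeta)\Psi(\zeta,v)=\sum_\xi e^{\mathrm i\xi\cdot\zeta}\Phi_\xi(v),\qquad|\Phi_\xi(v)|\le Ce^{-c|\xi|^{1/s_0}}.$$
Each $\Phi_\xi$ is holomorphic on $\{\|v\|_X<r'\}$.

Substitute $v=\sum_{l\ge L}v_l(x)$. The resulting function $F$ equals $\mathcal G$ on $\mathcal Z$, and it vanishes on the other three copies because $\chi$ does. Lemmas 6.2 and 6.3 give
$$\|F\|_{\mathcal A}\le C\sum_\xi\exp\big(C|\xi|^\omega-c|\xi|^{1/s_0}\big)\le C.$$

Choose a representation $F=\sum_ig_i$ that witnesses this bound. Let $\tilde g$ be the sum of those $g_i$ with $\sqrt\lambda\|g_i\|_{\mathcal W}\le\|g_i\|_\infty$. Then
$$\|F-\tilde g\|_\infty+\sqrt\lambda\|\tilde g\|_{\mathcal W}\le\sum_i\min\{\|g_i\|_\infty,\sqrt\lambda\|g_i\|_{\mathcal W}\}\le C\lambda^{\theta/2}.$$

Finally, put $g(x,x')=\operatorname{Re}\sum_{e,e'\in\{\pm1\}}(ee')^\iota\,\tilde g(ex,e'x')$. On $\mathcal Z$ we have $|g-\mathcal G|\le4\|F-\tilde g\|_\infty$. Only forms with $j\equiv j'\equiv\iota\pmod 2$ survive this symmetrization. The kernel has the feature map $\bigoplus_{j,j'}\sqrt{a_ja_{j'}}\,x^{\otimes j}\otimes x'^{\otimes j'}$, so by Lemma 6.1 the $\mathcal H$-norm of each surviving form is at most $C$ times its cost. Thus $\|g\|_{\mathcal H}\le C\|\tilde g\|_{\mathcal W}$. ∎

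We turn to training. Let $\|\cdot\|_m$ be the root mean square over the sample. Let $S:\mathcal H\to(\mathbb R^m,\|\cdot\|_m)$ be evaluation at the $z_i$, and put $\widehat\Sigma=S^*S\preceq I$. These operators act on each output coordinate separately. Kernel gradient descent is the iteration
$$F_0=0,\qquad F_{t+1}=F_t-S^*(SF_t-Y).$$
Put $M=1+\|Y\|_m$, so that $\mathbb EM^2\le6$.

**Proposition 6.4 (Finite Width).** *In the setting of Theorem 4.2, let $m$ exceed a constant. There is an event $E$, determined by the data and initialization, with $\mathbb P(E^c)\le C/m$, such that for each fixed $z\in\mathcal Z$,*
$$\mathbb P\big(E\cap\{|\mathrm{DON}_T(z)-F_T(z)|>CMT^{-1/2}\}\big)\le Ce^{-cm}.$$
*For tanh, both $\mathrm{DON}_T$ and $F_T$ are bounded on $\mathcal Z$ by $CT\sqrt m$ whenever $E$ holds.*

**Lemma 6.5 (From Training to Test Error).** *Let $m\ge4$ and $\lambda>0$. There is a nonrandom set $\Omega\subset\mathcal Z$ with $\mu(\Omega^c)\le64D(\lambda)\log m/m$ such that, with probability at least $1-D(\lambda)/m$,*
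$$\int_\Omega|h|^2d\mu\le2\big(\|h\|_m^2+\lambda\|h\|_{\mathcal H}^2\big)\quad\text{for all }h\in\mathcal H^q. \tag{2}$$

**Lemma 6.6 (A Reverse Hölder Inequality).** *Let $\sigma=\tanh$ and $\gamma>1/2$, and let $\mu$ be a box law. For any $a,\epsilon>0$, all $m\ge1$ and all $h\in\mathcal H^q$,*
$$\|h\|_{L^4(\mu)}\le C\big(m^\epsilon\|h\|_{L^2(\mu)}+m^{-a}\|h\|_{\mathcal H}\big).$$

These are proved in Appendices D, E and F.

**Proof of Theorem 4.2.** For bounded $m$ the claim follows by enlarging $C$. Otherwise put $\lambda=1/T$, take $g$ from Theorem 4.1(i), and set
$$h=F_T-g,\qquad Q=\|h\|_m^2+\lambda\|h\|_{\mathcal H}^2=\|(\widehat\Sigma+\lambda)^{1/2}h\|_{\mathcal H}^2.$$
We use the standard spectral description of early stopping (Yao et al., 2007). With $\phi(s)=\sum_{t<T}(1-s)^t$,
$$h=-(I-\widehat\Sigma)^Tg+\phi(\widehat\Sigma)S^*\big(\mathcal G(z_i)-g(z_i)\big)_i+\phi(\widehat\Sigma)S^*\big(Y_i-\mathcal G(z_i)\big)_i.$$
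For $s\in[0,1]$ we have $(s+\lambda)(1-s)^{2T}\le\lambda$ and $(s+\lambda)\phi(s)\le2$. So, after applying $(\widehat\Sigma+\lambda)^{1/2}$, the first two terms have norms at most $\sqrt\lambda\|g\|_{\mathcal H}$ and $2\sup|\mathcal G-g|$. Given the inputs, the third has expected squared norm at most
$$\frac{\eta^2}m\operatorname{tr}\big[\widehat\Sigma(\widehat\Sigma+\lambda)\phi(\widehat\Sigma)^2\big]\le\frac{4\eta^2}m\operatorname{tr}\big[\widehat\Sigma(\widehat\Sigma+\lambda)^{-1}\big]\le\frac{4\eta^2D(\lambda)}m.$$
Theorem 4.1 now gives
$$\mathbb EQ\le C\big(T^{-\theta}+\eta^2T^p/m\big). \tag{3}$$

Decompose the error as
$$\mathrm{DON}_T-\mathcal G=(\mathrm{DON}_T-F_T)+h+(g-\mathcal G). \tag{4}$$
Outside an event of probability $CT^p\log m/m$, inequality (2) holds, $z\in\Omega$, and the first term of (4) is at most $CMT^{-1/2}$ at $z$. The exceptional event contributes at most $C\tau^2T^p\log m/m$ to the truncated error. Its complement contributes at most $C(T^{-1}+\mathbb EQ+T^{-\theta})$. Now apply (3). ∎

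**Proof of Theorem 4.3.** Projection onto the unit ball does not increase the error and bounds it by $2$. So (a) follows from Theorem 4.2 with $\tau=2$, and with $\theta$ and $p$ close to $2\alpha/(2\gamma+1)$ and $1/(2\gamma+1)$.

For (b), put $\delta'=\delta/(4\alpha)<1/4$. Take $\theta=2\alpha(1-\delta')/(2\gamma+1)$, and $p\le1$ with $1<p(2\gamma+1)\le1+\delta'$. Since $m^{1/(2\alpha+1)}\le N\le m$, we have $T\ge m^{3/4}$ and $T^p\le2N^{1-\delta'^2}$. Also $\eta^2N/m\le N^{-2\alpha}$. Therefore
$$T^{-\theta}+\eta^2T^p/m\le3N^{-2\alpha+\delta},\qquad T^p/m\le2m^{-\delta'^2}. \tag{5}$$
Apply Theorem 4.2 with $\tau=N^{-\alpha+\delta}$, followed by Markov's inequality.

For (c) we may take $m$ large. By (5), $\mu(\Omega^c)^{1/2}\le Cm^{-c_1}$ for some $c_1>0$. Use Lemma 6.6 with $\epsilon=c_1/4$ and $a=\gamma+1/2$, noting that $\|h\|_{\mathcal H}^2\le TQ\le2m^{2a}Q$. On the event (2),
$$\|h\|_{L^2}^2\le2Q+\mu(\Omega^c)^{1/2}\|h\|_{L^4}^2\le CQ+Cm^{-c_1/2}\|h\|_{L^2}^2.$$
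Hence $\|h\|_{L^2}^2\le CQ$ there. Integrating Proposition 6.4 over $z$ gives
$$\mathbb E\big[1_E\|\mathrm{DON}_T-F_T\|_{L^2}^2\big]\le C/T+CT^2me^{-cm}\le C/T.$$
By (3), (4) and (5), the squared $L^2$ error, restricted to the intersection of $E$ and (2), has expectation at most $CN^{-2\alpha+\delta}$. That intersection has probability at least $1-Cm^{-c}$. Markov's inequality completes the proof. ∎

# Appendix

## A Proof of Lemma 6.1

Let $g$ be standard Gaussian and put $\hat\sigma_j(s)=\mathbb E[\sigma(sg)\mathrm{He}_j(g)]/\sqrt{j!}$, where $\mathrm{He}_j$ is the Hermite polynomial. With $s^2=\kappa_{l-1}(1)$, Mehler's formula gives
$$\kappa_l(t)=\sum_j\hat\sigma_j(s)^2\big(\kappa_{l-1}(t)/s^2\big)^j. \tag{6}$$
So all Taylor coefficients are nonnegative. Also $0<\kappa_l(1)\le1$, since $|\sigma(t)|\le|t|$.

**One layer.** For ReLU and the absolute value, $\hat\sigma_0\neq0$. Two integrations by parts show that for even $j\ge2$, $\hat\sigma_j^2$ is a constant multiple of $((j-3)!!)^2/j!\asymp j^{-5/2}$.

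For tanh the decay rate is classical (Hille, 1940), and we give a direct two-sided estimate. From $\tanh t=\int_0^\infty\sin(ut)/\sinh(\pi u/2)\,du$, the even coefficients vanish, and for odd $j$,
$$|\hat\sigma_j(s)|=\int_0^\infty\frac{(su)^je^{-(su)^2/2}}{\sqrt{j!}}\,\frac{du}{\sinh(\pi u/2)}.$$
Restricting to $su\in[\sqrt j,\sqrt j+1]$ and using Stirling's formula gives $|\hat\sigma_j|\ge ce^{-C\sqrt j}$. The first fraction is always at most one, and it is at most $2u(\sqrt e/2)^j$ when $su\le\sqrt j/2$. Splitting the integral there gives $|\hat\sigma_j|\le Ce^{-c\sqrt j}$.

**Lower bound in depth.** For $l\ge2$, (6) shows that $\kappa_l\ge c\kappa_{l-1}$ coefficientwise. For tanh use the term $j=1$. Otherwise use the term $j=2$ together with $\kappa_{l-1}(0)>0$.

**Upper bound in depth.** By (6), $\kappa_l/\kappa_l(1)$ is the generating function of a random sum $\Xi_1+\dots+\Xi_K$. Here $\mathbb P(K=j)\propto\hat\sigma_j^2$, and the independent $\Xi_i$ have generating function $\kappa_{l-1}/s^2$. Assume inductively that $\mathbb P(\Xi>j)\le Ce^{-c\sqrt j}$. For $u=c/(2\sqrt j)$,
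$$\mathbb Ee^{u\min(\Xi,j)}\le1+u\,\mathbb E\big[\Xi e^{c\sqrt\Xi/2}\big]\le e^{C_1u}.$$
Hence
$$\mathbb P\Big(\sum_{i\le K}\Xi_i>j\Big)\le\mathbb P\Big(K>\frac j{2C_1}\Big)+\frac j{2C_1}\mathbb P(\Xi>j)+e^{-uj/2}\le C'e^{-c'\sqrt j}.\qquad∎$$

## B Proofs of Lemmas 6.2 and 6.3

The hypothesis on $\theta$ says exactly that
$$\epsilon_0:=\alpha(1-\theta)-\theta(\tfrac12+\rho)>0.$$

**Proof of Lemma 6.2.** Write $\Phi(v)=\sum_{j\ge0}\Phi_j(v,\dots,v)$ with $\Phi_j$ symmetric and $j$-linear. Cauchy's estimate and polarization give $\|\Phi_j\|\le(e/r')^j$. Consider the form
$$g(x)=\Phi_j\big(v_{l_1}(x),\dots,v_{l_j}(x)\big).$$
The first part of (1) gives $\|g\|_\infty\le\prod_{i\le j}(C/r')2^{-\alpha l_i}$.

The squared Hilbert–Schmidt norm of its coefficient tensor equals $\mathbb E|\Phi_j(v_{l_1}(\xi^1),\dots,v_{l_j}(\xi^j))|^2$, where the $\xi^i$ are independent sequences of random signs. So the second part of (1), together with $e^{b\sqrt j}\le e^{bj}$, gives $\|g\|_{\mathcal W}\le\prod_{i\le j}(C/r')2^{(1/2+\rho)l_i}$.

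It follows that $\|g\|_{\mathcal A}\le\prod_{i\le j}(C/r')2^{-\epsilon_0l_i}$. Summing over $j$ and all $l_i\ge L$ gives at most $\sum_{j\ge0}(C2^{-\epsilon_0L}/r')^j$, which is at most $2$ for large $L$. ∎

**Proof of Lemma 6.3.** Put $S_l(x)=\sum_{j\in I_l}x_j^2$. Then $\|S_l\|_\infty\le C2^{-2\gamma l}$ and $\|S_l\|_{\mathcal W}\le C2^{l/2}$. Since $2\gamma\ge\alpha$ and $\rho\ge0$, we get $\|S_l\|_{\mathcal A}\le C2^{-\epsilon_0l}$.

For bounded $t$, use $\|x_i\|_{\mathcal A}\le e^b$. By conjugation we may therefore assume that $t$ is large and positive. Set
$$\epsilon=\min(\epsilon_0,1)/4,\qquad\omega=1-\epsilon,\qquad\beta=t^{1+\epsilon},\qquad h=t^{-1/2}.$$
Choose $R=2^L\in[\sqrt t,2\sqrt t]$, so that $R>i$. Because $|x|^2=1$, on $\mathcal Z^\pm$ we have
$$e^{\mathrm itx_i}=G(x_0,\dots,x_{R-1})\exp\Big(\beta\sum_{l\ge L}S_l\Big),\qquad G(\zeta)=\exp\Big(\mathrm it\zeta_i+\beta\Big(\sum_{j<R}\zeta_j^2-1\Big)\Big).$$
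The second factor has $\mathcal A$-norm at most $\exp(C\beta R^{-\epsilon_0})\le\exp(Ct^\omega)$.

For $\zeta\in\mathbb C^R$ we have $\operatorname{Re}\sum_j\zeta_j^2=|\zeta|^2-2|\operatorname{Im}\zeta|^2$. So on the ball $|\zeta|\le e^h$,
$$\log|G(\zeta)|\le t|\operatorname{Im}\zeta|-2\beta|\operatorname{Im}\zeta|^2+\beta(e^{2h}-1)\le\frac{t^2}{8\beta}+C\beta h\le Ct^\omega.$$
By Cauchy's estimate, the homogeneous part $G_j$ of degree $j$ is at most $e^{Ct^\omega-hj}$ on the complex unit sphere. The squared Hilbert–Schmidt norm of its symmetric tensor is $\binom{R+j-1}j$ times the mean of $|G_j|^2$ on that sphere, as one checks on monomials. Using $b\sqrt j\le b^2/(2h)+hj/2$,
$$\|G\|_{\mathcal W}\le e^{Ct^\omega}\sum_j\binom{R+j-1}je^{b\sqrt j-hj}\le e^{Ct^\omega+b^2/(2h)}(1-e^{-h/2})^{-R}\le e^{C't^\omega}.$$
The last step uses $\omega\ge3/4$.

For a coordinate of $x'$, define $G$ using all $d_2+1$ coordinates. The same estimate applies, and there is no second factor. ∎

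## C Proof of Theorem 4.1(ii)

The case $p=1$ follows from $\log\det(I+\Sigma/\lambda)\le\operatorname{tr}\Sigma/\lambda$.

For tanh, let $O$ fix the coordinate $x_0$ and act on the blocks $I_l$ by independent Haar orthogonal matrices. For each $O$, the functions
$$\phi_{\nu,\nu'}=\Big[a_ja_{j'}\binom j\nu\binom{j'}{\nu'}\Big]^{1/2}(Ox)^\nu x'^{\nu'},\qquad|\nu|=j,\quad|\nu'|=j',$$
form a feature map for $k$, indexed by multi-indices. Apply Hadamard's determinant inequality and $\log(1+u)\le u^p/p$, and then average over $O$ using Jensen's inequality. This gives
$$D(\lambda)\le\frac1{p\lambda^p}\sum_{\nu,\nu'}\Big(\sup_{\mathcal Z}\mathbb E_O\phi_{\nu,\nu'}^2\Big)^p. \tag{7}$$

Fix $j$ and a power of two $R$. Split $\nu$ into $\nu_{\rm lo}$ on the indices below $R$ and $\nu_{\rm hi}$ on the rest. The multinomial theorem gives $\binom{|\nu_{\rm lo}|}{\nu_{\rm lo}}(Ox)^{2\nu_{\rm lo}}\le1$, and therefore
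$$\binom j\nu(Ox)^{2\nu}\le\prod_{i\ge R}\frac{(j(Ox)_i^2)^{\nu_i}}{\nu_i!}.$$
The $l$th block of $Ox$ is uniform on a sphere of squared radius at most $C2^{-2\gamma l}$ in dimension $2^l$. By Jensen's inequality for the radius, its even moments are at most those of independent Gaussians of variance $C2^{-(2\gamma+1)l}$. Since $(2\nu_i-1)!!\le2^{\nu_i}\nu_i!$,
$$\mathbb E_O\binom j\nu(Ox)^{2\nu}\le\prod_{i\ge R}\big(C_1j\,i^{-2\gamma-1}\big)^{\nu_i}.$$

Choose $R\asymp(j+1)^{1/(2\gamma+1)}$ with $C_1jR^{-2\gamma-1}\le1/2$. There are at most $(j+1)^R$ choices of $\nu_{\rm lo}$. As $p(2\gamma+1)>1$, the sum over $\nu$ of the $p$th powers of the last bound is at most
$$(j+1)^R\prod_{i\ge R}\big(1-(C_1j\,i^{-2\gamma-1})^p\big)^{-1}\le(j+1)^Re^{CR}.$$

For the trunk, $\binom{j'}{\nu'}x'^{2\nu'}\le1$, and there are at most $(j'+1)^{d_2+1}$ choices of $\nu'$. So the sum in (7) is at most
$$\sum_ja_j^p\exp\big(C(j+1)^{1/(2\gamma+1)}\log(j+2)\big)\cdot\sum_{j'}a_{j'}^p(j'+1)^{d_2+1}.$$
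Both series converge by Lemma 6.1, because $1/(2\gamma+1)<1/2$. ∎

## D Proof of Proposition 6.4

Write $\mathrm{DON}(z)=W\varphi_V(z)$. Here $W$ collects the $B_n^a$, $V$ collects the other weights, and $\varphi_V=(w^{-1/2}B_n'h_{n-1}')\otimes h_{n-1}$. Put $\varepsilon=T^{-5/2}$, so that $w\varepsilon^2\ge m$.

**Initialization.** Fix two points of $\mathcal Z$. Given the previous layer, each inner product in the next layer is an average of $w$ independent subexponential variables. By Bernstein's inequality it is within $\varepsilon$ of its conditional mean, except with probability $2e^{-cm}$.

That mean is $\mathbb E\,\sigma(sg)\sigma(\tilde s\tilde g)$, for standard Gaussians $g,\tilde g$ of some correlation $\varrho$. It is Lipschitz in $(s,\tilde s,\varrho)$ on bounded sets, since $\sigma$ is 1-Lipschitz and the derivative in $\varrho$ is $s\tilde s\,\mathbb E\,\sigma'(sg)\sigma'(\tilde s\tilde g)$. The limiting variances $\kappa_l(1)$ are positive, so these parameters are locally Lipschitz in the previous Gram matrix. The last trunk layer is handled in the same way, with $\sigma$ replaced by the identity.

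By induction, except with probability $Ce^{-cm}$, all layerwise Gram entries of the pair are within $C\varepsilon$ of their limits. Call such a pair *good*.

Let $E$ be the event that all pairs of training inputs are good, that $M^2\le m$, and that all Gaussian matrices above the first layer have operator norm at most $3\sqrt w$. The last condition fails with probability at most $Ce^{-cw}$ (Vershynin, 2018). Hence $\mathbb P(E^c)\le C/m$. Except with probability $Ce^{-cm}$, the pairs involving $z_0:=z$ are good as well. Assume both events.

**Perturbation.** Suppose $\|V-V_0\|_F\le\varepsilon\sqrt w$. The matrices in $V$ above the first layer then have norm at most $4\sqrt w$. At each of $z_0,\dots,z_m$, the changes in the hidden layers satisfy $|\Delta h_l|\le4|\Delta h_{l-1}|+2\varepsilon$, and likewise in the trunk. So for any $V,\tilde V$ in this ball,
$$|\langle\varphi_V(z_i),\varphi_{\tilde V}(z_j)\rangle-k(z_i,z_j)|\le C\varepsilon. \tag{8}$$
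By the chain rule, the Jacobian of $\varphi_V(z_i)$ in $V$ has operator norm at most $C/\sqrt w$.

**Dynamics.** Let $r_t=(\mathrm{DON}_t(z_i)-Y_i)_{1\le i\le m}$. We show by induction on $t\le T$ that $V_t$ lies in the ball and $\|r_t\|_m\le2M$.

Suppose this holds before time $t$. Then $\|W_s\|_F\le CTM$ for $s\le t$. For large $m$,
$$\|V_t-V_0\|_F\le CT^2M^2/\sqrt w\le\varepsilon\sqrt w.$$
Put $\tilde F_s=-\sum_{s'<s}S^*r_{s'}$. The updates of $W$ give
$$\mathrm{DON}_s(z_j)=-\sum_{s'<s}\frac1m\sum_{i=1}^mr_{s',i}\,\langle\varphi_{V_{s'}}(z_i),\varphi_{V_s}(z_j)\rangle.$$
By (8), the differences $\Delta_s(z_j)=\mathrm{DON}_s(z_j)-\tilde F_s(z_j)$ are at most $CT\varepsilon M$ in norm for $s\le t$. Moreover,
$$\tilde F_{s+1}-F_{s+1}=(I-\widehat\Sigma)(\tilde F_s-F_s)-S^*\Delta_s.$$
Thus $\|\tilde F_t-F_t\|_{\mathcal H}\le CT^2\varepsilon M$, and so
$$|\mathrm{DON}_t(z_j)-F_t(z_j)|\le CMT^{-1/2}\qquad(0\le j\le m).$$
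Since $\|SF_t-Y\|_m\le\|Y\|_m$, this gives $\|r_t\|_m\le2M$ for large $m$ and closes the induction.

The induction at the training points uses only $E$. On $E$, for tanh, we have $|\varphi_{V_T}|\le4$ everywhere and $\|W_T\|_F+\|F_T\|_{\mathcal H}\le CTM$. This proves the last assertion. ∎

## E Proof of Lemma 6.5

We repeatedly remove points of high leverage, following the idea of Dunagan and Vempala (2004). Put $L=m/(64\log m)$. For a measurable set $\Omega$, write
$$\Sigma_\Omega=\int_\Omega k_z\otimes k_z\,d\mu,\qquad\ell_\Omega(z)=\langle k_z,(\Sigma_\Omega+\lambda)^{-1}k_z\rangle.$$
Let $\Omega_0=\mathcal Z$ and $\Omega_{j+1}=\{z\in\Omega_j:\ell_{\Omega_j}(z)\le L\}$. Concavity of $\log\det$ gives
$$\log\det(I+\Sigma_{\Omega_j}/\lambda)-\log\det(I+\Sigma_{\Omega_{j+1}}/\lambda)\ge\int_{\Omega_j\setminus\Omega_{j+1}}\ell_{\Omega_j}\,d\mu\ge L\,\mu(\Omega_j\setminus\Omega_{j+1}).$$
Summing over $j$ shows that $\Omega=\bigcap_j\Omega_j$ satisfies $\mu(\Omega^c)\le D(\lambda)/L$. Since $\Sigma_{\Omega_j}\to\Sigma_\Omega$ in norm, $\ell_\Omega\le L$ on $\Omega$.

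We use the matrix Bernstein inequality of Hsu et al. (2012). If $X_i$ are i.i.d. centred symmetric matrices with $X_i\preceq I$, $\|\mathbb EX_i^2\|\le L$ and $\operatorname{tr}\mathbb EX_i^2\le LD$, then for $t>0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\frac1m\sum_iX_i\Big)>\sqrt{\frac{2Lt}m}+\frac t{3m}\Big)\le\frac{Dt}{e^t-t-1}.$$
It extends to separable Hilbert spaces by finite-dimensional compression.

Let $b_i=1_\Omega(z_i)(\Sigma_\Omega+\lambda)^{-1/2}k_{z_i}$ and $\Gamma=\mathbb E\,b_i\otimes b_i$. Then $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le D(\lambda)$. The operators $X_i=\Gamma-b_i\otimes b_i$ satisfy $X_i\preceq I$ and $\mathbb EX_i^2\preceq L\Gamma$. For $t=2\log m$, the threshold above is at most $1/2$ and the probability is at most $D(\lambda)/m$. Outside this event,
$$\Sigma_\Omega-\widehat\Sigma\preceq\tfrac12(\Sigma_\Omega+\lambda).$$
This gives (2) for each output coordinate, and hence for their sum. ∎

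## F Proof of Lemma 6.6

Since $\|h\|_{L^4}^2\le\sum_a\|h_a\|_{L^4}^2$, it suffices to treat scalar $h$ with $\|h\|_{\mathcal H}=1$. We may assume that $m$ is large. Put $\Lambda=\log m$.

**A holomorphic approximation.** Write $h=\sum_{j,j'}\sqrt{a_ja_{j'}}\langle P_{jj'},x^{\otimes j}\otimes x'^{\otimes j'}\rangle$ with $\sum\|P_{jj'}\|^2=1$. By Lemma 6.1, keeping only $j,j'\le C\Lambda^2$ gives a function $h_1$ with $\|h-h_1\|_\infty\le m^{-a-1}$.

Regard $h_1$ as a function of the variables $(u,y)$ of Definition 2. For complex $u$ with $|\operatorname{Im}u|\le\Lambda^{-1/2}$, the vector $x=(1,u)/(1+\sum_ju_j^2)^{1/2}$ is holomorphic and satisfies $|x|^2\le1+3/\Lambda$. The same holds for $x'$ and $y$. So $h_1$ is holomorphic and bounded by $m^C$ on this tube.

**A polynomial approximation.** Choose $\upsilon\in(1/(2\gamma),1)$ and $0<c_2<\gamma\upsilon-1/2$, and put $R=\lceil\Lambda^\upsilon\rceil$. The vector $u_{\rm hi}=(u_j)_{j>R}$ has norm at most $CR^{-\gamma}$. Parametrize each of the remaining $R'\le R+d_2$ nonconstant variables over its interval as an affine function of $\cos\vartheta_i$.

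Replace $u_{\rm hi}$ by $tu_{\rm hi}$. The argument stays in the tube when $|t|\le\Lambda^{c_2}$ and $|\operatorname{Im}\vartheta_i|\le\Lambda^{-2}$. Expanding in powers of $t$ and in cosines, and setting $t=1$, gives
$$h_1=\sum_{j,\nu}P_{j,\nu}(u_{\rm hi})\prod_i\cos(\nu_i\vartheta_i),\qquad|P_{j,\nu}|\le2^{R'}m^C\Lambda^{-c_2j}e^{-\sum_i\nu_i/\Lambda^2}.$$
Here $P_{j,\nu}$ is a continuous homogeneous polynomial of degree $j$. Note that $(4\Lambda^2)^{R'}=m^{o(1)}$. So keeping only $j\le K:=C'\Lambda/\log\Lambda$ and $\nu_i\le\Lambda^4$ gives a polynomial $P$ with $\|h-P\|_{L^\infty(\mu)}\le2m^{-a-1}$.

**Comparison of norms.** Carbery and Wright (2001) show that polynomials of degree at most $K$ satisfy $\|\cdot\|_{L^4}\le C_0^K\|\cdot\|_{L^2}$ under the uniform law on any convex body, with $C_0$ universal. This applies to continuous polynomials in $u_{\rm hi}$, by truncating the coordinates and passing to the limit.

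Expand $P=\sum_\nu L_\nu Q_\nu(u_{\rm hi})$ in orthonormal Legendre polynomials $L_\nu$ of the other variables. These satisfy $\sum_\nu\|L_\nu\|_\infty^2\le(\Lambda^4+1)^{2R'}$. Independence and the Cauchy–Schwarz inequality give
$$\|P\|_{L^4}\le C_0^K\sum_\nu\|L_\nu\|_\infty\|Q_\nu\|_{L^2}\le C_0^K(\Lambda^4+1)^{R'}\|P\|_{L^2}=m^{o(1)}\|P\|_{L^2}.$$
Replacing $P$ by $h$ proves the lemma. ∎

## G Proof of Proposition 4.4

Constants here may also depend on $c_*$. Fix an integer $K>1/(2\delta)$. Put $R=\lceil(40N)^{1/K}\rceil$ and $J=R^K$, so that $40N\le J\le CN$. Split $(\xi_1,\dots,\xi_{KR})$ into $K$ vectors $\xi^{(i)}$ of length $R$, and define
$$\phi(f)=\bigotimes_{i=1}^K\sqrt3\,\xi^{(i)}\in\mathbb R^J.$$
Then $\mathbb E\phi\phi^\top=I$, and $|\phi|^2\ge J/2$ with probability $1-o(1)$. For a standard Gaussian tensor $g\in\mathbb R^J$, put
$$\mathcal G_g(f,y)=\Delta J^{-1/2}\langle g,\phi(f)\rangle,\qquad\Delta=c_3J^{-\alpha-1/(2K)}.$$

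The norm of $g$ as a multilinear form is at most $C\sqrt R$ with probability at least $1-e^{-R}$. This follows from a union bound over a product of $1/(2K)$-nets of the sphere, each of size at most $(4K+1)^R$. Allowing complex arguments costs a factor $2^K$. On the $r$-neighbourhood of $\mathcal F$ we have $|\xi^{(i)}|\le CR^{\alpha+1/2}$. So for a small constant $c_3\le1$, the polynomial $\mathcal G_g$ satisfies Assumption 2 with probability at least $1-e^{-R}$.

Given the data, $g$ is Gaussian with a covariance $\Gamma\preceq I$ that depends only on the inputs. The matrix $I-\Gamma$ has rank at most $m$. For $\eta>0$ it is also bounded by $\Delta^2(J\eta^2)^{-1}\sum_i\phi(z_i)\phi(z_i)^\top$. Hence
$$\mathbb E\operatorname{tr}(I-\Gamma)\le\min\{m,m\Delta^2/\eta^2\}\le N.$$
By Markov's inequality, a fresh input satisfies $\phi^\top(I-\Gamma)\phi\le J/4$ with probability at least $0.9$. So with probability at least $0.9-o(1)$, the posterior standard deviation of $\mathcal G_g(z)$ is at least $\Delta/2$. In that case any prediction errs by at least $\Delta/4$ with conditional probability above $0.6$.

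Discarding the inadmissible tensors and averaging, we find an admissible $g$ for which the error is at least $\Delta/4$ with probability at least $0.54-o(1)$. For large $m$ this probability exceeds $1/2$, and $\Delta/4\ge N^{-\alpha-\delta}$.

Finally, the $\mu$-measure of the set where the error is this large has mean at least $1/2$. So it is at least $1/4$ with probability at least $1/3$, which gives the $L^2$ statement. ∎

## H Proof of Proposition 4.5

The three evolution equations have the form
$$\partial_tu+\nabla\cdot(u\,\mathsf Vu)=\nu\Delta u,$$
where $\mathsf Vu$ is $0$, $u/2$ or the Biot–Savart velocity. In each case $\mathsf V$ is linear, bounded in the supremum norm, and commutes with translations. Real continuous data have global solutions, by classical local theory and the maximum principle.

We use the parameter trick (see Angenent, 1990). For complex $(f,y)$, consider in $C([0,t_*]\times\mathbb T^d)$ the equation
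$$v(t)=e^{\nu t\Delta}f-\int_0^t\nabla\cdot e^{\nu(t-s)\Delta}\Big[v(s)\big(\mathsf Vv(s)-y/t_*\big)\Big]ds. \tag{9}$$
Since $\|\nabla e^{\nu t\Delta}\|_{\infty\to\infty}\le Ct^{-1/2}$, this equation is given by a continuous polynomial in $(v,f,y)$. Its derivative in $v$ is the identity plus a Volterra operator with kernel $O((t-s)^{-1/2})$. Such an operator has spectral radius zero, so the derivative is invertible. The same estimate gives uniqueness of solutions.

By the holomorphic implicit function theorem, the set of $(f,y)$ for which (9) is solvable is open, and $v$ is holomorphic on it. For real $(f,y)$ the solution is $v(t,x)=u(t,x+ty/t_*)$. Hence $v(t_*,0)$ extends $u(t_*,y)$ holomorphically to an open set containing $\mathcal Z$. By compactness and continuity, the extension is bounded on some $r$-neighbourhood of $\mathcal Z$.

For Darcy flow, $\operatorname{Re}e^f$ is bounded below by a positive constant on the $1$-neighbourhood of $\mathcal F$. By the Lax–Milgram lemma, $-\nabla\cdot(e^f\nabla)$ has a uniformly bounded inverse there, from mean-zero $H^{-1}$ to mean-zero $H^1$. Inversion of operators is holomorphic, so $f\mapsto u$ is holomorphic and bounded. Taking $q$ orthonormal coefficients is a linear contraction, so the bound does not depend on $q$. ∎
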